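# Max-norm constrained matrix completion: rates for every sampling distribution and every noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Zhou showed that max-norm constrained least squares recovers a $d_1\times d_2$ matrix from $n$ noisy entries with weighted squared error $O\{(\alpha\vee\sigma)R\sqrt{d/n}\}$. Here $d=d_1+d_2$, $\sigma$ is the noise level, and $\alpha$ and $R$ bound the entries and the max-norm. Their lower bound matches when the sampling is nearly uniform and $\sigma$ is comparable to $\alpha$.

We prove a smaller error bound, given by an explicit sum over rows and columns. For $\sigma\asymp\alpha$ it determines the minimax risk under *every* sampling distribution up to a factor $\sqrt{\log d}$, and this factor is sharp for the formula. We also find the exact worst-case rates at all noise levels. Up to truncation at $\alpha^2$, the rate of least squares is $\sigma R\sqrt{d/n}+(R^2d/n)\log\{1+\alpha^2n/(R^2d)\}$, and the minimax rate is $\sigma R\sqrt{d/n}+R^2d/n$.

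## 1. Introduction

In matrix completion one estimates a structured matrix from a random sample of its entries. Under uniform or nearly uniform sampling, trace-norm methods have a detailed theory (Candès and Recht, 2009; Negahban and Wainwright, 2012; Klopp, 2014). In recommender systems, however, a few rows and columns may receive most of the observations, and the unweighted trace-norm can then fail (Salakhutdinov and Srebro, 2010).

The max-norm is a convex substitute for rank that needs no knowledge of the sampling distribution $\Pi$. The main theorem of Cai and Zhou (2016) states that the max-norm constrained least squares estimator satisfies

$$
\|\widehat M-M^*\|_\Pi^2\lesssim(\alpha\vee\sigma)R\sqrt{d/n}\tag{1.1}
$$

with high probability, for every $\Pi$. This leaves two questions. First, the right side does not depend on $\Pi$, so it does not show whether the estimator is close to optimal for a given non-uniform distribution. Second, it does not decrease when $\sigma$ falls below $\alpha$. Bounds that do decrease were obtained by Foygel and Srebro (2011) and by Cai and Zhou, but they contain a cubed logarithm and have no matching lower bound.

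This paper addresses both questions. We replace (1.1) by a distribution-dependent bound, which can be smaller by a power of the dimension, and we prove a corresponding lower bound with no assumption on $\Pi$. When $\sigma\asymp\alpha$, it follows that least squares is within $O(\sqrt{\log d})$ of the best estimator that knows $\Pi$.

In the worst case over $\Pi$, we determine both the risk of least squares and the minimax risk up to absolute constants, for all $\sigma\ge0$. In low noise they differ by one logarithm. An averaged mirror descent estimator attains the smaller rate.

Section 2 fixes notation. Section 3 states the upper and lower bounds and compares them with earlier work. Section 4 describes the mirror descent estimator, Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. Notations and Preliminaries

Let $\Omega=[d_1]\times[d_2]$ and $d=d_1+d_2$. Elements $x=(i,j)$ of $\Omega$ are called *positions*. A *line* is a row or a column, viewed as a subset of $\Omega$. Sums over $v$ run over all $d$ lines.

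For an array $(w_x)$ and $F\subseteq\Omega$, put $w(F)=\sum_{x\in F}w_x$. For a distribution $\Pi=(\pi_x)$ on $\Omega$, put $\|M\|_\Pi^2=\sum_x\pi_xM_x^2$. The largest absolute entry of $M$ is $\|M\|_\infty$. The letters $c,C$ denote positive absolute constants, and $c_\mu,C_\mu$ depend only on $\mu$.

### 2.1. The max-norm

The max-norm is

$$
\|M\|_{\max}=\min_{M=UV^\top}\Big(\max_i\|U_i\|_2\Big)\Big(\max_j\|V_j\|_2\Big),
$$

where $U_i$ and $V_j$ are the rows of the factors. It dominates $\|M\|_\infty$ and does not increase on passing to a submatrix.

Let $\mathcal M_\pm$ be the set of the $2^{d-1}$ rank-one sign matrices. Grothendieck's inequality gives (Srebro and Shraibman, 2005)

$$
\|M\|_{\max}\le R\quad\Longrightarrow\quad M\in2R\cdot\operatorname{conv}\mathcal M_\pm.\tag{2.1}
$$

### 2.2. Rademacher complexity

We use a weighted form of Chevet's inequality. For any real array $(c_x)$ and independent uniform signs $\varepsilon_x$,

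$$
\mathbb E\max_{H\in\mathcal M_\pm}\sum_x\varepsilon_xc_xH_x\le\sum_v\rho_v,
\qquad \rho_v=\Big(\sum_{x\in v}c_x^2\Big)^{1/2}.\tag{2.2}
$$

To see this, replace the signs by standard normal variables, at the cost of a factor $\sqrt{\pi/2}$. For sign vectors $y,y',z,z'$ we have

$$
(y_iz_j-y_i'z_j')^2\le(y_i-y_i')^2+(z_j-z_j')^2 .
$$

Hence the Sudakov–Fernique inequality bounds the expected Gaussian maximum by $\mathbb E\sum_v\rho_v|g_v|=\sqrt{2/\pi}\sum_v\rho_v$, where the $g_v$ are independent standard normal variables.

## 3. Max-Norm Constrained Empirical Risk Minimization

### 3.1. The statistical model

The positions $S=(x_1,\dots,x_n)$ are drawn independently from an unknown distribution $\Pi$. We observe

$$
Y_t=M^*_{x_t}+\sigma\xi_t,\qquad t=1,\dots,n,
$$

where $\sigma\ge0$. The $\xi_t$ are independent of one another and of $S$, with mean zero and variance at most one. The target $M^*$ belongs to

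$$
\mathcal K=\{M\in\mathbb R^{d_1\times d_2}:\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\}.
$$

We assume $0<\alpha\le R$, since replacing $\alpha$ by $\alpha\wedge R$ leaves $\mathcal K$ unchanged. Write

$$
w_x=n\pi_x,\qquad\bar w_x=1\wedge w_x .
$$

Thus $w_x$ is the expected number of observations at $x$, and $\bar w_x$ bounds the probability that $x$ is observed.

### 3.2. Max-norm constrained least squares estimator

The estimator studied by Cai and Zhou is

$$
\widehat M\in\operatorname*{arg\,min}_{M\in\mathcal K}\sum_{t=1}^n(Y_t-M_{x_t})^2.\tag{3.1}
$$

The minimizer need not be unique. Our upper bounds hold for every choice of minimizer.

### 3.3. Upper bounds

For each line $v$, define

$$
a_v=\min_{E\subseteq v}\Big\{\sum_{x\in E}(\sigma^2\wedge\alpha^2w_x)+\sigma R\sqrt{w(v\setminus E)}\Big\},
\qquad
b_v=R^2\log\Big(1+\frac{\alpha^2\bar w(v)}{R^2}\Big).
$$

The quantity $a_v$ is the cost of noise. Positions in $E$ are paid for one at a time, and the rest are paid for together through the max-norm. The quantity $b_v$ is the cost of seeing only part of the line. Set

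$$
A_n(\Pi)=\frac1n\sum_va_v,\qquad B_n(\Pi)=\frac1n\sum_vb_v,\qquad
\tau_n=\frac{R^2d}{n}\log\Big(1+\frac{\alpha^2n}{R^2d}\Big).
$$

**Theorem 3.1.** *For every $\Pi$, every $n\ge1$ and every $M^*\in\mathcal K$,*

$$
\mathbb E\|\widehat M-M^*\|_\Pi^2\le C\Big\{\Big(1\vee\frac{\sigma^2}{\alpha^2}\Big)A_n(\Pi)+B_n(\Pi)\Big\}.
$$

The next bound is uniform in $\Pi$.

**Theorem 3.2.** *For every $\Pi$, every $n\ge1$ and every $M^*\in\mathcal K$,*

$$
\mathbb E\|\widehat M-M^*\|_\Pi^2\le C\big\{\sigma R\sqrt{d/n}+\tau_n\big\}.
$$

*If also $n\ge d$ and $\max_t\mathbb E\exp(|\xi_t|/K)\le e$, then with probability at least $1-2e^{-d}$,*

$$
\|\widehat M-M^*\|_\Pi^2\le C\big\{K\sigma R\sqrt{d/n}+\tau_n\big\}.
$$

Since $\log(1+u)\le\sqrt u$, we have $\tau_n\le\alpha R\sqrt{d/n}$. Theorem 3.2 therefore contains Theorem 3.1 of Cai and Zhou, with the same probability.

**Remark 3.1.** Put $\beta=\alpha\wedge\sigma$. For any $E\subseteq v$, one of $E$ and $v\setminus E$ carries half of $\bar w(v)$. Hence

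$$
a_v\ge\tfrac12\min\{\beta^2\bar w(v),\ \beta R\sqrt{\bar w(v)}\},
\qquad\text{while}\qquad
b_v\le\min\{\alpha^2\bar w(v),\ \alpha R\sqrt{\bar w(v)}\}.
$$

For $\sigma>0$ this gives

$$
B_n(\Pi)\le2(1\vee\alpha^2/\sigma^2)A_n(\Pi).\tag{3.2}
$$

So the bound of Theorem 3.1 is of order $A_n(\Pi)$ when $\sigma\asymp\alpha$.

**Remark 3.2.** Two examples with $\alpha=\sigma=R=1$ show the gain over the rate $\sqrt{d/n}$ in (1.1).

1. Suppose that the $i$th row and the $i$th column have probability $O(i^{-\gamma})$, where $1<\gamma<2$. Taking $E=v$ or $E=\emptyset$ gives
$$A_n(\Pi)\le\sum_v\min\{\pi(v),\sqrt{\pi(v)/n}\}=O(n^{-1+1/\gamma}).$$
This tends to zero at $n=d$, where (1.1) is trivial.

2. Let $d_1=d_2$, and let $\Pi$ be uniform on a set with $D$ positions in each line. For $n\ge Dd_1$ we have $a_v=D\wedge\sqrt{n/d_1}$, so $A_n(\Pi)\asymp(Dd/n)\wedge\sqrt{d/n}$. The gain can thus be polynomial even when all marginals are uniform.

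A different estimator avoids the logarithm in $\tau_n$.

**Theorem 3.3.** *The estimator $\widetilde M\in\mathcal K$ of Section 4 uses neither $\Pi$ nor $\sigma$. For every $\Pi$, every $n\ge1$ and every $M^*\in\mathcal K$,*

$$
\mathbb E\|\widetilde M-M^*\|_\Pi^2\le12\,\sigma R\sqrt{d/n}+36\,R^2d/n .
$$

### 3.4. Information-theoretic lower bounds

For standard normal $\xi_t$, define the minimax risk

$$
\mathcal R_n(\Pi)=\inf_{\check M}\sup_{M^*\in\mathcal K}\mathbb E\|\check M-M^*\|_\Pi^2 .
$$

The infimum includes estimators that know $\Pi$ and $\sigma$.

**Theorem 3.4.**

*(i) For every $\Pi$ and every $n\ge1$,*

$$
\mathcal R_n(\Pi)\ge\frac{c\,A_n(\Pi)}{\sqrt{\log d}} .
$$

*(ii) If $\max_x\pi_x\le\mu/n$ and $n\ge4\mu$ for some $\mu\ge1$, then $\mathcal R_n(\Pi)\ge c_\mu B_n(\Pi)/(\log d)^2$.*

*(iii) The factor in (i) is sharp. With $\alpha=\sigma=R=1$, there are instances with $d$ arbitrarily large and $0<\mathcal R_n(\Pi)\le CA_n(\Pi)/\sqrt{\log d}$.*

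Part (ii) needs some restriction on $\pi_x$, because for $\sigma=0$ and fixed $\Pi$ the risk decays exponentially in $n$. Theorems 3.1 and 3.4, together with (3.2), give the following.

**Corollary 3.1.** *Let the noise be standard normal. For every $\Pi$, every $n\geq 1$ and every $\sigma>0$,*

$$
\sup_{M^*\in\mathcal K}\mathbb E\|\widehat M-M^*\|_\Pi^2\le C\Big(\frac\alpha\sigma\vee\frac\sigma\alpha\Big)^2\sqrt{\log d}\;\mathcal R_n(\Pi).
$$

*Under the conditions of Theorem 3.4(ii), the left side is at most $C_\mu(\log d)^2\mathcal R_n(\Pi)$ for all $0\le\sigma\le\alpha$.*

For nearly uniform sampling, the lower bounds lose no logarithm.

**Theorem 3.5.** *Let $d\le n\le d_1d_2$.*

*(i) If $\max_x\pi_x\le\mu/(d_1d_2)$ and $n\ge4\mu$, then for every $\sigma\ge0$,*

$$
\mathcal R_n(\Pi)\ge c_\mu\min\big\{\alpha^2,\ \sigma R\sqrt{d/n}+R^2d/n\big\}.
$$

*(ii) If $\Pi$ is uniform and the observations are noiseless, there are $M^*\in\mathcal K$ and a choice of minimizer in (3.1) such that $\mathbb E\|\widehat M-M^*\|_\Pi^2\ge c\,\tau_n$.*

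The condition $d\le n\le d_1d_2$ forces $n\ge4$, so (i) applies to uniform sampling. Also, every estimator with values in $\mathcal K$ has error at most $4\alpha^2$. We obtain two exact rates.

**Corollary 3.2.** *For $d\le n\le d_1d_2$, $0<\alpha\le R$ and $\sigma\ge0$, up to absolute constants,*

$$
\sup_\Pi\mathcal R_n(\Pi)\asymp\min\Big\{\alpha^2,\ \sigma R\sqrt{\frac dn}+\frac{R^2d}{n}\Big\},
$$

$$
\sup\mathbb E\|\widehat M-M^*\|_\Pi^2\asymp\min\Big\{\alpha^2,\ \sigma R\sqrt{\frac dn}+\frac{R^2d}{n}\log\Big(1+\frac{\alpha^2n}{R^2d}\Big)\Big\}.
$$

*The second supremum is over $\Pi$, over $M^*\in\mathcal K$, over the noise laws of Section 3.1 (which include zero noise), and over the choice of minimizer.*

The minimax lower bounds come from the next lemma, which lets each row use its own number $m_i$ of parameters. Write $w_{i\cdot}=\sum_jw_{ij}$.

**Lemma 3.1.** *Let $I\subseteq[d_1]$, and let $(m_i)_{i\in I}$ be positive integers taking at most $L$ distinct values. Put $h_i^2=\alpha^2\wedge\{R^2/(Lm_i)\}$. Then*

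$$
n\mathcal R_n(\Pi)\ge\frac15\sum_{i\in I}\min\Big\{m_i\sigma^2,\ \sum_j(\sigma^2\wedge h_i^2w_{ij})\Big\}.\tag{3.3}
$$

*If $n\ge4\mu$, and if $w_{ij}\le\mu$ and $w_{i\cdot}\le\mu m_i$ for all $i\in I$ and all $j$, then also*

$$
n\mathcal R_n(\Pi)\ge e^{-4\mu}\sum_{i\in I}h_i^2w_{i\cdot}.\tag{3.4}
$$

### 3.5. Comparison to past work

#### 3.5.1. Uniform and non-uniform sampling

Foygel et al. (2011) treat arbitrary sampling with a weighted trace-norm, and prove guarantees that hold uniformly in $\Pi$. Foucart et al. (2019) study weighted recovery from deterministic patterns. Xi, Yu and Chen (2023) give entrywise bounds for low-rank matrices under structured non-uniform sampling. Sharp exact-recovery results, such as those of Hariri (2026), assume incoherence and uniform sampling. We know of no earlier explicit upper and lower bounds over $\mathcal K$ that nearly match for every $\Pi$.

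Lower bounds built from repeated blocks appear in Davenport et al. (2014) and in Cai and Zhou. Lemma 3.1 uses random partitions of several sizes at once, which is how it covers arbitrary $\Pi$.

#### 3.5.2. Low noise

The best earlier low-noise bounds for (3.1) that we know come from the smooth-loss theorem of Srebro, Sridharan and Tewari (2010). They have the form

$$
\sigma R\sqrt{d/n}\;\ell^{3/2}+(R^2d/n)\,\ell^3 .
$$

Here $\ell=\log\{\alpha^2n/(R^2d)\}$ in Foygel and Srebro (2011), and $\ell=\log n$ in Theorem 3.2 of Cai and Zhou. Our Theorem 3.2 lowers the exponents $(3/2,3)$ to $(0,1)$. Theorem 3.5 shows that neither can be lowered further. The lower bound of Cai and Zhou supplies the term $\sigma R\sqrt{d/n}$, under a condition that fails as $\sigma\to0$. It does not contain the term $R^2d/n$.

#### 3.5.3. Sources of the methods

We compare empirical and population norms through level sets, as Bourgain (2014) and Haviv and Regev (2017) did for restricted isometries. The device of spending one relative entropy budget across all scales is due to Burstein, Iosevich and Krause (2026), who used it to remove a logarithm for subsampled bounded orthogonal matrices. Lemma 6.2 adapts that device to the max-norm ball. To obtain $B_n(\Pi)$, we count only distinct observed positions and then localize the bound to individual lines.

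Theorem 3.3 is assembled from known tools. Christiano (2014) and Moridomi, Hatano and Takimoto (2017) showed that log-determinant regularization removes the dimensional logarithm in online matrix prediction with Lipschitz losses. We combine it with adaptive step sizes (Auer, Cesa-Bianchi and Gentile, 2002) and the online-to-batch argument for smooth losses (Srebro, Sridharan and Tewari, 2010).

## 4. Computational Algorithms

Problem (3.1) is a semidefinite program. Solvers are described by Cai and Zhou and by Fang et al. (2018). The estimator of Theorem 3.3 uses the same semidefinite representation.

Let $\mathcal X$ be the set of symmetric $d\times d$ matrices $X$ such that

$$
X\succeq I_d,\qquad X_{kk}\le2\ \ (k\in[d]),\qquad|X_{i,d_1+j}|\le\alpha/R\ \ ((i,j)\in\Omega).
$$

Let $M(X)$ be $R$ times the upper right $d_1\times d_2$ block of $X$. The first two conditions say that $X-I_d$ is the Gram matrix of vectors in the unit ball. Hence $M(\mathcal X)=\mathcal K$. The Bregman divergence of $-\log\det$ is

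$$
\mathcal D(X,Z)=\operatorname{tr}(Z^{-1}X)-d-\log\det X+\log\det Z .
$$

Start from $X_1=I_d$. For $t=1,\dots,n$, compute

$$
g_t=M(X_t)_{x_t}-Y_t,\qquad G_t=\sum_{s\le t}g_s^2,\qquad\beta_t=R\sqrt{G_t/d},
$$

$$
X_{t+1}=\operatorname*{arg\,min}_{X\in\mathcal X}\big\{g_tM(X)_{x_t}+\beta_t\mathcal D(X,X_t)\big\}.\tag{4.1}
$$

If $G_t=0$, put $X_{t+1}=X_t$ instead. The output is $\widetilde M=n^{-1}\sum_{t=1}^nM(X_t)$. Each step is a convex determinant maximization problem with linear matrix inequality constraints.

## 5. Discussions

When $\sigma\asymp\alpha$, the max-norm constraint adapts to the sampling distribution, and knowing $\Pi$ can improve the worst-case risk by at most a factor of order $\sqrt{\log d}$. Theorem 3.4(iii) shows that $A_n(\Pi)$ can exceed the minimax risk by this factor. We do not know whether the risk of least squares itself does so. In low noise and for general $\Pi$, our bounds match only up to $(\log d)^2$, and only when $\max_x\pi_x=O(1/n)$.

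Theorem 3.5(ii) concerns an unfavorable minimizer, so a particular rule for breaking ties may do better. All our results are over $\mathcal K$. They do not settle the question of Cai and Zhou on whether (3.1) is optimal over exactly low-rank matrices.

## 6. Proofs

Let $N_x$ be the number of indices $t$ with $x_t=x$. Put

$$
\psi(p,m)=R^2p\log\Big(1+\frac{\alpha^2m}{R^2p}\Big).
$$

This function is increasing and concave in $m$. It satisfies $\psi(p,m)\le\alpha^2m$, $\psi(p,2m)\le2\psi(p,m)$ and $\psi(d,n)=n\tau_n$.

### 6.1. Proof of Theorem 3.1

Let $\Delta=\widehat M-M^*$ and $Q=\sum_xN_x\Delta_x^2$. For $F\subseteq\Omega$, define

$$
D_F=\sup_{M\in\mathcal K}\sum_{x\in F}(w_x-96N_x)M_x^2 .
$$

Since $\Delta/2\in\mathcal K$,

$$
n\|\Delta\|_\Pi^2\le96\,Q+4D_\Omega.\tag{6.1}
$$

**Step 1 (error on the sample).** Let $\zeta_x=\sum_{t:x_t=x}\xi_t$. Comparing the objective in (3.1) at $\widehat M$ and at $M^*$ gives $Q\le2\sigma\sum_x\zeta_x\Delta_x$.

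Fix a deterministic set $E\subseteq\Omega$. At observed positions of $E$, use

$$
2\sigma\zeta_x\Delta_x\le\tfrac12N_x\Delta_x^2+2\sigma^2\zeta_x^2/N_x .
$$

Outside $E$, use (2.1) and $\|\Delta\|_{\max}\le2R$. After rearranging,

$$
Q\le4\sigma^2\sum_{x\in E,\,N_x\ge1}\frac{\zeta_x^2}{N_x}+16\sigma R\max_{H\in\mathcal M_\pm}\sum_{x\notin E}\zeta_xH_x.\tag{6.2}
$$

Given $S$, the $\zeta_x$ are independent and centered, with variances at most $N_x$. The first sum therefore has mean at most $\bar w(E)$. For the second, we symmetrize conditionally on $S$ and apply (2.2) and Jensen's inequality. The result is

$$
\mathbb EQ\le4\sigma^2\bar w(E)+32\sigma R\sum_v\sqrt{w(v\setminus E)}.\tag{6.3}
$$

Let $E_v$ attain the minimum defining $a_v$, and take $E=\bigcup_vE_v$. Then $\bar w(E)\le\sum_v\bar w(E_v)$ and $v\setminus E\subseteq v\setminus E_v$. Moreover, $\sigma^2\bar w_x\le(1\vee\sigma^2/\alpha^2)(\sigma^2\wedge\alpha^2w_x)$. Thus

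$$
\mathbb EQ\le32(1\vee\sigma^2/\alpha^2)\sum_va_v.\tag{6.4}
$$

**Step 2 (comparison of norms).** We use the following lemma, proved in Section 6.1.1.

**Lemma 6.1.** *If $F\subseteq\Omega$ meets at most $p$ lines, then $\mathbb ED_F\le C\psi(p,\bar w(F))$. Moreover, for every $u>0$,*

$$
\mathbb P\{D_\Omega>C\psi(d,n)+36\alpha^2u\}\le e^{-u}.
$$

Group the lines by the size of $b_v$:

$$
\mathcal V_0=\{v:b_v\le R^2\},\qquad
\mathcal V_s=\{v:2^{s-1}R^2<b_v\le2^sR^2\}\quad(s\ge1).
$$

Each position lies on two lines. Put it in $F_s$ if the smaller of their two group indices is $s$. The sets $F_s$ partition $\Omega$, so $D_\Omega\le\sum_sD_{F_s}$. Also, $\bar w(F_s)\le\sum_{v\in\mathcal V_s}\bar w(v)$.

For $v\in\mathcal V_0$ we have $\alpha^2\bar w(v)\le2b_v$, because $u\le2\log(1+u)$ on $[0,e-1]$. Lemma 6.1 gives

$$
\mathbb ED_{F_0}\le C\alpha^2\bar w(F_0)\le2C\sum_vb_v .
$$

Now let $s\ge1$ with $F_s\neq\emptyset$. The set $F_s$ meets at most $p_s=\sum_{r\ge s}|\mathcal V_r|$ lines, and $\bar w(F_s)\le p_s\max_{v\in\mathcal V_s}\bar w(v)$. Therefore

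$$
\psi(p_s,\bar w(F_s))\le p_s\max_{v\in\mathcal V_s}b_v\le2^sR^2p_s .
$$

These bounds sum to

$$
\sum_{s\ge1}2^sR^2p_s\le\sum_{r\ge1}2^{r+1}R^2|\mathcal V_r|\le4\sum_vb_v .
$$

Hence $\mathbb ED_\Omega\le C\sum_vb_v$. Combining this with (6.1) and (6.4) proves the theorem. ∎

#### 6.1.1. Proof of Lemma 6.1

The main step is deterministic. It says that the level sets of a matrix in $\mathcal K$ have approximations with short descriptions. Put $\gamma_s=2^{-s}\alpha$ for $s\ge1$, so that $\sum_s\gamma_s^2=\alpha^2/3$.

**Lemma 6.2.** *Let $T$ be a set of $m\ge1$ positions meeting at most $p$ lines. There are probability distributions $\nu_1,\nu_2,\dots$ on the subsets of $T$ with the following property. For every $M\in\mathcal K$ there are sets $T_s$ such that*

$$
\{x\in T:|M_x|>3\gamma_s\}\subseteq T_s\subseteq\{x\in T:|M_x|>\gamma_s\}\tag{6.5}
$$

*and*

$$
\sum_{s\ge1}\gamma_s^2\log\frac1{\nu_s(T_s)}\le C\psi(p,m).\tag{6.6}
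$$

Assume this for now. Draw an independent copy $(x'_1,\dots,x'_n)$ of $S$, with counts $N'_x$, and put

$$
Z=\sup_{M\in\mathcal K}\sum_{x\in F}(N'_x-96N_x)M_x^2 .
$$

Then $D_F\le\mathbb E(Z\mid S)$.

Let $\mathcal G$ be generated by the unordered pairs $\{x_t,x'_t\}$. Given $\mathcal G$, the orders within the pairs are independent and uniform. The set $T=\{x\in F:N_x+N'_x\ge1\}$ is $\mathcal G$-measurable. If $T$ is nonempty, apply Lemma 6.2 to it and define

$$
W_s=\sum_{U\subseteq T}\nu_s(U)\exp\Big\{\frac{N'(U)-2N(U)}3\Big\},\qquad W=\sum_{s\ge1}3\cdot4^{-s}W_s .
$$

If $T$ is empty, then $Z=0$ and we put $W=1$.

For fixed $U$, the conditional mean of the exponential is a product over $t$. Each factor is $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, and none exceeds one. Hence $\mathbb E(W\mid\mathcal G)\le1$.

Fix $M\in\mathcal K$, and let $f_x=\sum_s\gamma_s^2\mathbf 1\{x\in T_s\}$ for $x\in T$. We claim that

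$$
M_x^2/36\le f_x\le4M_x^2/3 .
$$

The upper bound follows from (6.5) by summing a geometric series. For the lower bound, suppose $M_x\ne0$ and take the least $s$ with $3\gamma_s<|M_x|$. Since $3\gamma_1>\alpha$, we have $s\ge2$. Thus $|M_x|\le6\gamma_s$ and $x\in T_s$, which proves the claim.

It follows that

$$
\begin{aligned}
\sum_{x\in F}(N'_x-96N_x)M_x^2
&\le36\sum_s\gamma_s^2\{N'(T_s)-2N(T_s)\}\\
&\le108\sum_s\gamma_s^2\Big\{\log W_s+\log\frac1{\nu_s(T_s)}\Big\}.
\end{aligned}
$$

By concavity of the logarithm and (6.6),

$$
Z\le36\alpha^2\log W+C\psi(p,|T|).\tag{6.7}
$$

Now $\mathbb E\log W\le0$ and $\mathbb E|T|\le2\bar w(F)$. Concavity of $\psi(p,\cdot)$ gives the first assertion.

For the second, take $F=\Omega$ and use $|T|\le2n$. Jensen's inequality and (6.7) give

$$
\mathbb E\exp\Big(\frac{D_\Omega}{36\alpha^2}\Big)\le\mathbb E\exp\Big(\frac Z{36\alpha^2}\Big)\le\exp\Big(\frac{2C\psi(d,n)}{36\alpha^2}\Big).
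$$

Markov's inequality completes the proof. ∎

#### 6.1.2. Proof of Lemma 6.2

Let $u=\alpha^2m/(R^2p)$. If $u<1$, let each $\nu_s$ be uniform and take $T_s=\{x\in T:|M_x|>\gamma_s\}$. The sum in (6.6) is then $(\alpha^2m\log2)/3\le\psi(p,m)$.

Assume $u\ge1$, and restrict all matrices to the rows and columns that meet $T$. This submatrix has at most $2^p$ rank-one sign matrices $H$. By (2.1), $M=2R\,\mathbb E_PH$ for some distribution $P$ on them. For $\lambda\in\mathbb R^T$, define

$$
P_\lambda(H)\propto\exp\Big(\sum_{x\in T}\lambda_xH_x\Big),\qquad M^\lambda=2R\,\mathbb E_{P_\lambda}H .
$$

Since $P_0$ is uniform, $\mathrm{KL}(P\|P_0)\le p$.

Start at $\lambda=0$ and run phases $s=1,2,\dots$, carrying $\lambda$ from each phase to the next. In phase $s$, put $\eta_s=\gamma_s/(2R)$. As long as some $x\in T$ has $|M_x-M_x^\lambda|>\gamma_s$, add $\theta\eta_s$ to $\lambda_x$, where $\theta$ is the sign of $M_x-M_x^\lambda$. By Hoeffding's lemma, this update changes $\mathrm{KL}(P\|P_\lambda)$ by

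$$
-\frac{\theta\eta_sM_x}{2R}+\log\mathbb E_{P_\lambda}e^{\theta\eta_sH_x}
\le-\frac{\eta_s|M_x-M^\lambda_x|}{2R}+\frac{\eta_s^2}2
\le-\frac{\gamma_s^2}{8R^2}.
$$

Relative entropy is nonnegative. So each phase ends after a finite number $k_s$ of updates, and

$$
\sum_sk_s\gamma_s^2\le8R^2p.\tag{6.8}
$$

At the end of phase $s$, set $T_s=\{x\in T:|M_x^\lambda|>2\gamma_s\}$. This set satisfies (6.5).

Let $z_s\in\mathbb Z^T$ record the net signed number of updates at each position in phase $s$, so that $\|z_s\|_1\le k_s$. At the end of that phase, $\lambda=\sum_{r\le s}\eta_rz_r$. Thus $T_s$ is a function of $(z_1,\dots,z_s)$, and this function does not depend on $M$.

Let $q=1/(2u)\le1/2$. Define $\nu_s$ as the law of this function when all coordinates of $z_1,\dots,z_s$ are independent with mass function

$$
k\mapsto\frac{1-q}{1+q}\,q^{|k|},\qquad k\in\mathbb Z .
$$

Since $\log\{(1+q)/(1-q)\}\le3q$, the sets constructed from $M$ satisfy

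$$
\log\frac1{\nu_s(T_s)}\le\sum_{r\le s}\{3qm+k_r\log(2u)\}.
$$

Multiply by $\gamma_s^2$ and sum over $s$. By (6.8) and $\sum_{s\ge r}\gamma_s^2=4\gamma_r^2/3$, the total is at most

$$
\tfrac43\{qm\alpha^2+8R^2p\log(2u)\}=\tfrac43R^2p\{\tfrac12+8\log(2u)\}\le C\psi(p,m).\qquad∎
$$

### 6.2. Proof of Theorem 3.2

Take $E=\emptyset$ in (6.3). Since $\sum_vw(v)=2n$, the Cauchy–Schwarz inequality gives $\mathbb EQ\le32\sigma R\sqrt{2nd}$. Lemma 6.1 gives $\mathbb ED_\Omega\le Cn\tau_n$. The bound in expectation now follows from (6.1).

For sub-exponential noise, Bernstein's inequality gives, for each $H\in\mathcal M_\pm$,

$$
\mathbb P\Big\{\sum_t\xi_tH_{x_t}>u\ \Big|\ S\Big\}\le2\exp\Big\{-c\min\Big(\frac{u^2}{K^2n},\frac uK\Big)\Big\}.
$$

Take $u=CK\sqrt{nd}$, and use $n\ge d$ and a union bound over $\mathcal M_\pm$. By (6.2) with $E=\emptyset$, we get $Q\le CK\sigma R\sqrt{nd}$ with probability at least $1-e^{-d}$. This step is the same as in Cai and Zhou.

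By Lemma 6.1, $D_\Omega\le Cn\tau_n+36\alpha^2d$ with probability at least $1-e^{-d}$. Since $\alpha\le R$ and $n\ge d$, we have $n\tau_n\ge\psi(d,d)\ge\alpha^2d\log2$. Substituting both bounds in (6.1) finishes the proof. ∎

### 6.3. Proof of Theorem 3.3

We first show that, for $X,Z\in\mathcal X$,

$$
\tfrac18\|X-Z\|_\infty^2\le\mathcal D(X,Z)\le2d.\tag{6.9}
$$

For the upper bound, use $\operatorname{tr}(Z^{-1}X)\le\operatorname{tr}X\le2d$, $\det X\ge1$, and Hadamard's inequality $\det Z\le2^d$. For the lower bound, the second derivative of $-\log\det$ at $W\in\mathcal X$ in a symmetric direction $H$ is $\|W^{-1/2}HW^{-1/2}\|_F^2$. For every $k,l$, this is at least $H_{kl}^2/(W_{kk}W_{ll})\ge H_{kl}^2/4$. Taylor's formula gives (6.9).

Choose $X^*\in\mathcal X$ with $M(X^*)=M^*$, and put $\delta_t=(M(X_t)-M^*)_{x_t}$. Rounds with $G_t=0$ have $g_t=0$ and contribute nothing below. In the other rounds, the optimality condition for (4.1) gives

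$$
g_t(M(X_{t+1})-M^*)_{x_t}\le\beta_t\{\mathcal D(X^*,X_t)-\mathcal D(X^*,X_{t+1})-\mathcal D(X_{t+1},X_t)\}.
$$

By (6.9),

$$
g_t(M(X_t)-M(X_{t+1}))_{x_t}-\beta_t\mathcal D(X_{t+1},X_t)\le\sup_{u\ge0}\Big(R|g_t|u-\frac{\beta_tu^2}8\Big)=\frac{2R^2g_t^2}{\beta_t}.
$$

Add these two inequalities and sum over $t$. The sequence $\beta_t$ is nondecreasing, and $\sum_tg_t^2/\sqrt{G_t}\le2\sqrt{G_n}$. Summation by parts and (6.9) yield

$$
\sum_tg_t\delta_t\le2d\beta_n+4R\sqrt{dG_n}=6R\sqrt{dG_n}.
$$

Let $\Gamma=\sum_t\mathbb E\|M(X_t)-M^*\|_\Pi^2$. We have $g_t=\delta_t-\sigma\xi_t$, and $X_t$, $x_t$, $\xi_t$ are independent. Hence $\mathbb E\sum_tg_t\delta_t=\Gamma$ and $\mathbb EG_n\le\Gamma+n\sigma^2$. By Jensen's inequality,

$$
\Gamma\le6R\sqrt{d\Gamma}+6\sigma R\sqrt{dn}\le\Gamma/2+18R^2d+6\sigma R\sqrt{dn}.
$$

By convexity, $\mathbb E\|\widetilde M-M^*\|_\Pi^2\le\Gamma/n$, and the theorem follows. ∎

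### 6.4. Proof of Theorem 3.4

For parts (i) and (ii), let $L=\lfloor\log_2d\rfloor+2$, the number of powers of two in $[1,2d]$. Write $a_i,b_i$ for the quantities attached to row $i$.

**Part (i).** We may assume $\sigma>0$. After transposing if necessary, the rows carry at least half of $\sum_va_v$. Put $t_i=a_i/\sqrt L$.

First apply (3.3) to the rows with $t_i<\sigma^2$, using the single value $m_i=1$. In this application $h_i=\alpha$. The term of row $i$ is at least $\sigma^2\wedge a_i\ge t_i$.

Next apply (3.3) to the other rows. Let $m_i$ be the power of two with $t_i/2<m_i\sigma^2\le t_i$. Since $a_i\le\sigma^2d_2$, at most $L$ values occur. In row $v=\{i\}\times[d_2]$, let

$$
E=\{x\in v:\sigma^2\wedge\alpha^2w_x\le R^2w_x/(Lm_i)\}.
$$

By the definition of $a_i$ and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
t_i&\le\sum_{x\in E}(\sigma^2\wedge\alpha^2w_x)+\sigma R\sqrt{w(v\setminus E)/L}\\
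&\le\sum_{x\in E}(\sigma^2\wedge\alpha^2w_x)+\frac{R^2w(v\setminus E)}{Lm_i}+\frac{m_i\sigma^2}4\\
&=\sum_j(\sigma^2\wedge h_i^2w_{ij})+\frac{m_i\sigma^2}4 .
\end{aligned}
$$

So the term of row $i$ in (3.3) is at least $t_i/2$. Adding the two applications gives $2n\mathcal R_n(\Pi)\ge\sum_it_i/10$, which proves (i).

**Part (ii).** We may assume that the rows carry at least half of $\sum_vb_v$. Let $m_i$ be the least power of two that is at least $1\vee(w_{i\cdot}/\mu)$. Then $m_i\le2d_2$, so at most $L$ values occur.

If $m_i=1$, then $h_i^2\ge\alpha^2/L$. If $m_i>1$, then $w_{i\cdot}/m_i\ge1/2$. In both cases,

$$
h_i^2w_{i\cdot}\ge\frac{(\alpha^2w_{i\cdot})\wedge R^2}{2L}\ge\frac{b_i}{2L\log(1+d)}.
$$

The last step uses $\bar w(v)\le d\wedge w(v)$ and $\alpha\le R$. Now apply (3.4).

**Part (iii).** We use two published facts.

- (Carl, 1981.) Let $\epsilon_k$ be the smallest radius for which $2^{2^k}$ Euclidean balls cover the image of the unit ball under a matrix $T$. Then $\sum_{k\ge0}2^k\epsilon_k^2\le C\|T\|_F^2$.
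- (Juditsky, Rigollet and Tsybakov, 2008.) Suppose the noise is standard normal, $\sigma=1$, and $M^*$ and all members of a finite set $\mathcal F$ have entries in $[-1,1]$. Then some estimator has risk at most $\min_{M\in\mathcal F}\|M-M^*\|_\Pi^2+C(\log|\mathcal F|)/n$.

For an integer $r\ge1$, put $L=4^r$, $d_2=4^L$ and $J=d_2^3$. For each $s=r,\dots,L$, take $J2^{-s}$ rows of *type* $s$, in which every position has $w_x=4^s/d_2\le1$. This defines $n=J\sum_{s=r}^L2^s$ and $\pi_x=w_x/n$. We have $\log d\asymp L$. A row of type $s$ has $a_v=2^s$, so

$$
nA_n(\Pi)\ge JL/2.\tag{6.10}
$$

We now build a finite approximation to $\mathcal K$. Every $M\in\mathcal K$ equals $UV^\top$, where both factors have $d_2$ columns and rows in the unit ball. Round each row of $V$ to a fixed $d_2^{-1/2}$-net of the unit ball. The logarithm of the number of rounded matrices is at most $d_2^2\log(3\sqrt{d_2})\le J$. Each entry of $M$ moves by at most $d_2^{-1/2}$, so the rounding error in $n\|\cdot\|_\Pi^2$ is at most $n/d_2\le J$.

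Fix a rounded $V$ and apply Carl's bound to $T=V/\sqrt{d_2}$, for which $\|T\|_F\le1$. For each row $i$ of type $s$, replace $TU_i$ by the nearest center of the cover with index $k=s-r$. The error of this step in $n\|\cdot\|_\Pi^2$ is at most

$$
\sum_{s=r}^LJ2^{-s}4^s\epsilon_{s-r}^2\le CJ2^r=CJ\sqrt L .
$$

The logarithm of the number of possible outcomes is at most $\sum_sJ2^{-s}2^{s-r}\le J\sqrt L$.

Finally, clip all entries to $[-1,1]$, which does not increase the distance to $M$. We obtain a set $\mathcal F$ with $\log|\mathcal F|\le2J\sqrt L$ that approximates every $M\in\mathcal K$ with squared error at most $CJ\sqrt L/n$. The second fact gives $n\mathcal R_n(\Pi)\le CJ\sqrt L$. Comparing with (6.10) proves the upper bound, and positivity follows from (i). ∎

### 6.5. Proof of Theorem 3.5

Assume $d_1\ge d_2$, so that $d/2\le d_1\le d$.

**Part (i).** The hypotheses give $w_{ij}\le\mu$ and $w_{i\cdot}\le\mu n/d_1$. Apply (3.4) to all rows, with $L=1$ and $m_i=\lceil n/d_1\rceil\le2n/d_1$. This gives

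$$
\mathcal R_n(\Pi)\ge c_\mu\min\{\alpha^2,R^2d/n\},
$$

which suffices when $\sigma\le R\sqrt{d_1/n}$.

Otherwise, put $\rho=\sigma R\sqrt{d_1/n}\le\sigma^2$. Apply (3.3) with $L=1$ and $m_i=m=\lceil R^2/\rho\rceil$. The common value $h^2=\alpha^2\wedge(R^2/m)$ satisfies $(\alpha^2\wedge\rho)/2\le h^2\le\rho$. Consequently,

$$
\sigma^2\wedge h^2w_{ij}\ge\frac{h^2w_{ij}}\mu,\qquad
m\sigma^2\ge\frac{\rho n}{d_1}\ge\frac{h^2w_{i\cdot}}\mu .
$$

Thus $\mathcal R_n(\Pi)\ge h^2/(5\mu)$, which proves (i).

**Part (ii).** Put $k=n/d_1\le d_2$, $s=\lfloor R^2/\alpha^2\rfloor\ge1$ and $u=k/s$. Then $u\ge\alpha^2n/(R^2d)$. If $u\le e^4$, then $\tau_n\le5\min\{\alpha^2,R^2d/n\}$, and the claim follows from (i) with $\sigma=0$.

Suppose $u>e^4$, and take $M^*=0$. Every matrix in $\mathcal K$ that vanishes on the sample is then a minimizer. Let

$$
b=\Big\lfloor\frac{d_2\log u}{4k}\Big\rfloor .
$$

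Then $1\le b\le d_2/4$ and $b\ge d_2(\log u)/(8k)$. Fix $\lfloor d_2/b\rfloor\ge2k/\log u$ disjoint blocks of $b$ columns each.

Let $Z_i$ be the number of blocks in which row $i$ has no observation. A given block is empty in row $i$ with probability

$$
\Big(1-\frac b{d_1d_2}\Big)^n\ge\exp\Big(-\frac{2kb}{d_2}\Big)\ge u^{-1/2}.
$$

Therefore $\mathbb EZ_i\ge2s\sqrt u/\log u\ge2s$. These events are pairwise negatively correlated, since $(1-2y)^n\le(1-y)^{2n}$ for $0\le y\le1/2$. Hence $\operatorname{Var}Z_i\le\mathbb EZ_i$, and the Paley–Zygmund inequality gives $\mathbb P(Z_i\ge s)\ge1/6$.

In each row $i$, let $\widehat M$ equal $\alpha$ on the first $Z_i\wedge s$ empty blocks, and zero elsewhere. Factoring through the block indicators gives $\|\widehat M\|_{\max}\le\alpha\sqrt s\le R$. So $\widehat M$ is a minimizer, and

$$
\mathbb E\|\widehat M\|_\Pi^2\ge\frac{\alpha^2sb}{6d_2}\ge\frac{R^2\log u}{96k}\ge c\,\tau_n.\qquad∎
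$$

### 6.6. Proof of Lemma 3.1

For each value $m$ taken by the $m_i$, fix a map $\phi_m:[d_2]\to[m]$. Split row $i\in I$ into the cells

$$
F_{ig}=\{i\}\times\phi_{m_i}^{-1}(g),\qquad g\in[m_i].
$$

Choose heights $0\le h_{ig}\le h_i$. For signs $\theta=(\theta_{ig})$, let $M^\theta$ equal $\theta_{ig}h_{ig}$ on $F_{ig}$, and zero in rows outside $I$.

To factor $M^\theta$, index coordinates by pairs $(m,g)$. Let $V_j$ have a one at each coordinate $(m,\phi_m(j))$, and let $U_i$ have the value $\theta_{ig}h_{ig}$ at $(m_i,g)$. All other coordinates are zero. Then $M^\theta=UV^\top$, $\|V_j\|_2\le\sqrt L$ and $\|U_i\|_2\le R/\sqrt L$. Hence $M^\theta\in\mathcal K$.

Give $\theta$ the uniform prior, as in Assouad's method. The posterior factorizes over cells, so

$$
n\mathcal R_n(\Pi)\ge\sum_{i,g}w(F_{ig})\,h_{ig}^2\,\mathbb E\operatorname{Var}(\theta_{ig}\mid\text{data}).\tag{6.11}
$$

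This holds for every choice of the maps $\phi_m$. We may therefore average it over maps whose values are independent and uniform.

*Proof of (3.3).* We may assume $\sigma>0$. Given $S$, let $f_\pm$ be the densities of the observations in $F_{ig}$ when $\theta_{ig}=\pm1$. By the Cauchy–Schwarz inequality, the mean posterior variance given $S$ is

$$
\int\frac{2f_+f_-}{f_++f_-}\ge\Big(\int\sqrt{f_+f_-}\Big)^2=\exp\Big\{-\frac{N(F_{ig})h_{ig}^2}{\sigma^2}\Big\}.
$$

By Jensen's inequality, its mean over $S$ is at least $\exp\{-w(F_{ig})h_{ig}^2/\sigma^2\}$. Take $h_{ig}^2=h_i^2\wedge\{\sigma^2/w(F_{ig})\}$. The cell then contributes at least $e^{-1}\{\sigma^2\wedge h_i^2w(F_{ig})\}$ to (6.11).

Fix $i$ and put $y_j=1\wedge(h_i^2w_{ij}/\sigma^2)$. Then

$$
1\wedge\frac{h_i^2w(F_{ig})}{\sigma^2}\ge1-\prod_{j:\phi_{m_i}(j)=g}(1-y_j).
$$

The average of the right side over $\phi_{m_i}$ is

$$
1-\prod_j\Big(1-\frac{y_j}{m_i}\Big)\ge(1-e^{-1})\min\Big\{1,\frac1{m_i}\sum_jy_j\Big\}.
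$$

Summing over $g$ and $i$ proves (3.3), since $e^{-1}(1-e^{-1})>1/5$.

*Proof of (3.4).* Take $h_{ig}=h_i$. If a cell has no observation, its posterior variance is one. Writing $F(i,j)$ for the cell containing $(i,j)$, we get from (6.11)

$$
n\mathcal R_n(\Pi)\ge\sum_{i\in I}h_i^2\sum_jw_{ij}\{1-\pi(F(i,j))\}^n .
$$

The average of $\pi(F(i,j))$ over $\phi_{m_i}$ is at most $(w_{ij}+w_{i\cdot}/m_i)/n\le2\mu/n\le1/2$. By Jensen's inequality, the average of the last factor is at least $(1-2\mu/n)^n\ge e^{-4\mu}$. This proves (3.4). ∎
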